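\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf Lookup Tables Are Extremal, up to Constants,\\ for the Margin Distributions of Linear Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The margin distribution of a linear classifier records its adversarial error at every attack radius. We determine, up to a universal constant, all the ways in which the expected test and training margin distributions can differ, for data in the unit ball of a Hilbert space and a given squared weight norm per sample. Whatever discrepancy a learning rule produces, a fixed fraction of that same discrepancy is produced in the large-sample limit by lookup tables with the same training distribution and no larger squared norm per sample. Dually, for an arbitrary locally bounded loss, a generalization bound made of a training average and a squared norm is true if and only if, up to constants, it passes an explicit test on pairs of points. Both results extend to predictors with $k$ outputs at the price of a factor $k$ in the squared norm, and this factor is necessary. The main tool is a contraction principle in which the Lipschitz constant is replaced by a sample average.
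\end{abstract}

\section{INTRODUCTION}

Accuracy and adversarial robustness are often compared at two attack radii \cite{tsipras}. Olfat and Aswani \cite{oa} proposed comparing the whole curve of adversarial error against radius. They argued that fragility is a form of overfitting and that training points far from the boundary help to control it. Their generalization bound mixes the average margin with the fraction of small margins.

For a linear classifier, the curve of adversarial errors is the distribution function of the test margins. This suggests a general question: given the training margin distribution and the norm of the classifier, which test margin distributions are possible? A margin bound answers this for one statistic at a time. Here we describe the entire set of possibilities, in the worst case over learning rules and over distributions on the unit ball of a Hilbert space.

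There are three results. The first (Theorem~\ref{thm:con}) is a contraction principle for linear scores in which each sample point pays only for the slope of the loss as seen from its own score. The second (Theorem~\ref{thm:crit}) is a necessary and sufficient condition, up to universal constants, for a bound of the form
\[
\text{test average of } f\ \le\ \text{training average of }(f+h)\ +\ \lambda\|W\|^2/n
\]
to hold in expectation, uniformly over predictors $W$. The loss $f$ need not be convex, monotone or continuous. The third (Theorem~\ref{thm:table}) says that lookup tables, in the limit of large samples with $\|W\|^2/n$ bounded, reproduce a universal fraction of the expected discrepancy of any learning rule. They do so for all bounded continuous losses at once. In this sense the geometry of the data allows no kind of overfitting beyond memorization. These statements are for scalar scores. With $k$ outputs the squared norm is multiplied by $k$, which is sharp (Proposition~\ref{prop:k}).

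\subsection{Margin Distribution Bounds}

Whether the full margin distribution matters has long been debated \cite{sfbl,rs,gz}. Upper bounds that average a function of the margins appear in \cite{ghr,lst,wm}. Larsen and Schalburg \cite{ls} found the tight bound on classification error in terms of the fraction of training margins below one level. It matches a lower bound of Gr{\o}nlund, Kamma and Larsen \cite{gkl}, and our tables are a version of the constructions used for such lower bounds. The closest result for arbitrary losses is the Moreau envelope theory of Zhou et al.\ \cite{zhou}, which has sharp constants but assumes Gaussian features.

\subsection{Contraction and Chaining}

The scalar and vector contraction inequalities \cite{lt,maurer} charge every point the global Lipschitz constant. Localized versions for smooth losses \cite{sst} lose logarithms of $n$. We work with offset processes as in \cite{lrs}, and chain with mutual information as in \cite{aav,ztl}; see also \cite{liu,zadik}. Step 1 of our proof adapts van Handel's interpolation proof \cite{vh} of Talagrand's ellipsoid theorem \cite{tal}. Our two-point condition resembles Haj{\l}asz's definition of a gradient \cite{haj}. The new ingredients are the logarithmic mean in that condition, an envelope matched to it, and a sequence of adaptively weighted noisy observations whose total cost does not grow with the number of scales.

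\subsection{Outline}

Section~\ref{sec:setup} gives the definitions. Section~\ref{sec:main} introduces tables and proves the three theorems. Section~\ref{sec:adv} applies them to adversarial error.

\section{NOTATION AND SETUP}\label{sec:setup}

The letters $C,c$ denote positive universal constants that may change between lines. The \emph{logarithmic mean} of $s,t>0$ is
\[
\Lambda(s,t)=\frac{s-t}{\log s-\log t}=\int_0^1s^{1-r}t^r\,dr,
\]
extended by continuity to $s,t\ge0$. It is homogeneous, nondecreasing in each argument, and lies between $s$ and $t$. We often use that
\begin{equation}\label{eq:lm}
X\Lambda(s,T)\le T-s\qquad\text{if } X\ge0 \text{ and } T\ge se^X .
\end{equation}

The data are $n$ independent copies of $(x,y)$, where $x$ lies in the unit ball of a separable Hilbert space and $y$ lies in a finite set. A predictor is a linear map $W$ into $\R^k$, with Hilbert--Schmidt norm $\|W\|$. Its \emph{score} is $Wx$. For binary classification $k=1$, $y=\pm1$, and the margin is $yWx$. Write
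\[
Pf=\E_{x,y}f(Wx,y),\qquad P_nf=\frac1n\sum_{i=1}^nf(Wx_i,y_i).
\]
All such functions are Borel and bounded on bounded sets, and suprema are assumed measurable.

A \emph{rule} chooses $W$ from the sample. Its \emph{profile} $(\mu,\nu,\kappa)$ consists of the expected training and test laws of $(Wx,y)$ and a cost, assumed finite:
\[
\int f\,d\mu=\E P_nf,\qquad \int f\,d\nu=\E Pf,\qquad \kappa=\E\|W\|^2/n .
\]

Write $A\preceq B$ if $\E\sup_W(A-B)\le0$. Such relations can be added and multiplied by positive numbers. A triple $(f,h,\lambda)$ with $h\ge0$ and $\lambda>0$ is \emph{valid} if
\[
Pf\preceq P_nf+P_nh+\lambda\|W\|^2/n
\]
for every distribution and every $n$. Every profile then satisfies
\begin{equation}\label{eq:valid}
\int f\,d(\nu-\mu)\le\int h\,d\mu+\lambda\kappa .
\end{equation}
If also $0\le f+h\le M$, McDiarmid's inequality gives the bound for all $W$ with probability $1-\delta$, after adding $M\sqrt{\log(1/\delta)/(2n)}$.

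\section{A CHARACTERIZATION OF OVERFITTING}\label{sec:main}

A simple way to overfit is to give every input its own coordinate and to set its score according to how often it was seen. A \emph{block} consists of a label $y$, two scores $a,b\in\R^k$, a rate $\theta>0$, and a set $S$ of nonnegative integers. A \emph{table} is built from finitely many blocks, indexed by $r$, with positive weights $\pi_r$ summing to one. Block $r$ spreads probability $\pi_r$ evenly over $\lceil\pi_rn/\theta_r\rceil$ inputs
\[
x_{rj}=\delta e_r+\sqrt{1-\delta^2}\,e_{rj},\qquad \delta=n^{-1/4},
\]
all labelled $y_r$, where the vectors $e_r,e_{rj}$ are orthonormal. If $x_{rj}$ occurs $N_{rj}$ times in the sample, the rule sets
\[
We_r=a_r/\delta,\qquad We_{rj}=(b_r-a_r)\mathbf 1(N_{rj}\in S_r)/\sqrt{1-\delta^2}.
\]
Thus $x_{rj}$ has score $b_r$ if its count lies in $S_r$, and score $a_r$ otherwise.

For one block, let $N$ be Poisson with mean $\theta$, and put
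\[
q=\Prob(N\in S),\qquad p=\Prob(N+1\in S)=\E[N\mathbf 1(N\in S)]/\theta .
\]
By the Poisson limit of the binomial law, the profile converges as $n\to\infty$ to
\begin{equation}\label{eq:block}
\big((1-p)\delta_{(a,y)}+p\delta_{(b,y)},\ \ (1-q)\delta_{(a,y)}+q\delta_{(b,y)},\ \ q|a-b|^2/\theta\big).
\end{equation}
With several blocks the limit is the corresponding mixture of these \emph{block profiles}. We will show that, up to constants, these examples are the only obstructions to a generalization bound.

\subsection{A Local Contraction Principle}

Say that $\eta:\R^k\to(0,\infty)$ \emph{controls} $\varphi:\R^k\to\R$ if
\[
(\varphi(a)-\varphi(b))^2\le|a-b|^2\,\Lambda(\eta(a),\eta(b))\qquad\text{for all }a,b.
\]
We first spread $\eta$ over scales. Fix a finite set $U\subset\R^k$. For $l\in\mathbb Z$ let $\tau_l=2^l$, and define on $\R^k$
\[
\eta_l(u)=\min_{b\in U}\eta(b)e^{\tau_l|u-b|^2},\qquad
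d_l(u,u')=\eta_l(u)\big(e^{\tau_l|u-u'|^2}-1\big).
\]
Then $\eta_l$ is nondecreasing in $l$ and is at most $\eta$ on $U$. The function $d_l$ is convex in $u'$, and $d_{l-1}\le d_l/2$. Since $|u'-b|^2\le2|u-b|^2+2|u-u'|^2$, we also have
\begin{equation}\label{eq:env}
\eta_{l-1}(u')\le\eta_l(u)e^{\tau_l|u-u'|^2}=\eta_l(u)+d_l(u,u').
\end{equation}

\begin{lemma}\label{lem:env}
(a) For $a_0,\dots,a_r\in\R^k$ with $r\le3$,
\[
d_{l-5}(a_0,a_r)\le\min_j\eta_l(a_j)\cdot\sum_{j=1}^r\big(e^{\tau_l|a_j-a_{j-1}|^2}-1\big).
\]
(b) If $\eta$ controls $\varphi$, there are functions $r_l\ge0$ on $U$ with $\sum_lr_l\le C\eta$ such that, for $u,u'\in U$,
\[
\tau_l(\varphi(u)-\varphi(u'))^2\le C\big[r_l(u)+r_l(u')+d_l(u,u')+d_l(u',u)\big].
\]
\end{lemma}

\begin{proof}
(a) Let $Y=\tau_l\max_j|a_j-a_{j-1}|^2$. By \eqref{eq:env} at level $l-4$, we have $\eta_{l-5}(a_0)\le\eta_l(a_j)e^{18Y/32}$ for every $j$. The other factor of $d_{l-5}(a_0,a_r)$ is at most $e^{9Y/32}-1$. The product is at most $\eta_l(a_j)(e^Y-1)$.

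(b) Let $b_l=b_l(u)$ attain the minimum defining $\eta_l(u)$. Put $X_l=\tau_l|u-b_l|^2$ and $\Delta_l=\eta_l(u)-\eta_{l-1}(u)$, so that $\sum_l\Delta_l\le\eta(u)$. We have
\[
\eta_{l-1}(u)\le\eta(b_l)e^{X_l/2}\le\tfrac12\big(\eta(b_l)+\eta_l(u)\big),
\]
and hence $\eta_l(u)-\eta(b_l)\le2\Delta_l$. Using \eqref{eq:lm} twice with $T=\eta_{l+1}(u)$ gives
\[
\tau_l(\varphi(b_l)-\varphi(b_{l+1}))^2\le(2X_l+X_{l+1})\Lambda(\eta(b_l),\eta(b_{l+1}))\le4(\Delta_l+\Delta_{l+1}).
\]
For large $l$ we have $b_l=u$. Therefore $s_l=\tau_l(\varphi(u)-\varphi(b_l))^2$ satisfies
\[
\sqrt{s_l}\le2\sum_{j\ge l}2^{(l-j)/2}\sqrt{\Delta_j+\Delta_{j+1}},
\]
and Young's convolution inequality gives $\sum_ls_l\le C\eta(u)$. Set $r_l=s_l+\Delta_l$.

It remains to compare $b=b_l(u)$ with $b'=b_l(u')$. Let $Y=\tau_l|u-u'|^2$ and $\Lambda=\Lambda(\eta(b),\eta(b'))$. Then
\[
\tau_l(\varphi(b)-\varphi(b'))^2\le3\big(X_l(u)+X_l(u')+Y\big)\Lambda .
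\]
Put $T=\max\{\eta_l(u),\eta_l(u')\}$. Then $Y\Lambda\le YT\le d_l(u,u')+d_l(u',u)$. By \eqref{eq:lm} and \eqref{eq:env},
\[
X_l(u)\Lambda\le T-\eta(b)\le2\Delta_l(u)+\Delta_l(u')+d_l(u,u').
\]
The term $X_l(u')\Lambda$ is symmetric.
\end{proof}

\begin{theorem}\label{thm:con}
Let $Z_1,\dots,Z_n$ be linear maps from a Euclidean space to $\R^k$, each of Hilbert--Schmidt norm at most one. Suppose $\eta_i$ controls $\varphi_i$ for each $i$, and let $G$ be a standard Gaussian vector in $\R^n$. Then
\[
\E\sup_w\Big[\sum_iG_i\varphi_i(Z_iw)-C\sum_i\eta_i(Z_iw)-C|w|^2\Big]\le0 .
\]
\end{theorem}

\begin{proof}
By separability of $\R^{n+1}$ and monotone convergence, we may take the supremum over a finite set. So let $w$ be any function of $G$ with finitely many values, and put
\[
u_i=Z_iw,\qquad v=(\varphi_i(u_i))_{i\le n},\qquad B=\E|w|^2+\sum_i\E\eta_i(u_i).
\]
We must show that $\E\langle G,v\rangle\le CB$. For each $i$ we use Lemma~\ref{lem:env} with $U$ equal to the range of $u_i$. From now on we omit the index $i$ on $\varphi,\eta,\eta_l,d_l$, since their arguments show it.

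\emph{Step 1: approximations.} Let $m_l$, a function of $w$, minimize
\[
m\mapsto|m|^2+\sum_id_l(u_i,Z_im).
\]
Let $\Phi_l$ be the expected minimum and let $E_l=\E\sum_id_l(u_i,Z_im_l)$. Then $0\le\Phi_l\le\E|w|^2$. Also $\Phi_{l-1}\le\Phi_l-E_l/2$, because $d_{l-1}\le d_l/2$. Hence $\sum_lE_l\le2B$.

\emph{Step 2: observations.} We define a filtration $(\F_l)_{l\ge l_0}$, starting from the trivial $\sigma$-field. For $l>l_0$, let $H_{il}$ be the maximum over $l_0\le j<l$ of the smallest conditional median of $\eta(u_i)$ given $\F_j$. Put
\[
A_l=\sum_iH_{il}Z_i^{\sf T}Z_i,\qquad
\xi_l=(K\tau_l)^{-1/2}(I+\tau_lA_l)^{-1/2}g_l,\qquad Y_l=m_l+\xi_l .
\]
Here the $g_l$ are fresh standard Gaussian vectors, and $K\ge128$ is a constant fixed in Step 3. Let $\F_l$ be generated by $\F_{l-1}$ and $Y_l$.

We stop at an arbitrary level $l_1$. The matrices $A_l$ increase with $l$. Doob's inequality gives $\Prob(H_{il_1}>t)\le2\Prob(\eta(u_i)>t)$, so
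\begin{equation}\label{eq:trace}
\E\operatorname{tr}A_{l_1}\le2B .
\end{equation}
Let $w'$ be a conditionally independent copy of $w$ given $\F_l$, and let $u_i'=Z_iw'$. Define
\[
D_l=\E\sum_id_{l-5}(u_i,u_i'),\qquad \bar m_l=\E[m_l\mid\F_{l-1}],\qquad S_l=\E|m_l-\bar m_l|^2 .
\]
Choose $l_0$ so negative that $D_{l_0}\le B$.

\emph{Step 3: $\sum_lD_l+\sum_lS_l\le CB$.} In this step $C$ does not depend on $K$. Double primes denote a conditionally independent copy given $\F_{l-1}$.

Use $\bar m_l$ as a candidate in the minimization at level $l-11$. Convexity, followed by Lemma~\ref{lem:env}(a) for the points $u_i,u_i'',Z_im_l''$, gives
\[
\Phi_{l-11}\le\E|\bar m_l|^2+\E\sum_id_{l-11}(u_i,Z_im_l'')\le\E|\bar m_l|^2+D_{l-1}+E_l .
\]
Since $S_l=\E|m_l|^2-\E|\bar m_l|^2$, it follows that
\begin{equation}\label{eq:S}
S_l\le\Phi_l-\Phi_{l-11}+D_{l-1}+E_l .
\end{equation}

Next we bound $D_l$. Copy $(w,\xi_l)$ jointly given $\F_l$. Both copies produce the same $Y_l$, so
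\[
\zeta:=m_l-m_l'=\xi_l'-\xi_l,\qquad \E|\zeta|^2\le2S_l .
\]
Put $X_i=\tau_l|Z_i\zeta|^2$ and $\omega_i=(\eta_l(u_i)-H_{il})_+$, and define $\omega_i'$ in the same way from $u_i'$. Lemma~\ref{lem:env}(a) for the points $u_i,Z_im_l,Z_im_l',u_i'$ gives
\begin{equation}\label{eq:D}
D_l\le2E_l+\E\sum_i\min\{\omega_i,\omega_i'\}(e^{X_i}-1)+\E\sum_iH_{il}(e^{X_i}-1).
\end{equation}
For both sums we use that a centered Gaussian vector $\chi$ with $\E|\chi|^2\le1/4$ satisfies
\begin{equation}\label{eq:gauss}
\E e^{|\chi|^2}-1\le4\E|\chi|^2 .
\end{equation}

Consider the first sum. We have $X_i\le4\tau_l\max\{|Z_i\xi_l|^2,|Z_i\xi_l'|^2\}$. Pair $\omega_i$ with $\xi_l$ and $\omega_i'$ with $\xi_l'$; the two resulting terms have the same mean. Given $G$ and $\F_{l-1}$, the weight $\omega_i$ is fixed and $\xi_l$ is centered Gaussian. By \eqref{eq:gauss}, the first sum is therefore at most $(C/K)\sum_i\E\omega_i$.

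The event $\eta(u_i'')\le H_{il}$ has probability at least $1/2$ given $\F_{l-1}$ and $w$. On this event, \eqref{eq:env} gives $\eta_{l-7}(u_i)\le H_{il}+d_{l-6}(u_i'',u_i)$. Hence
\begin{equation}\label{eq:omega}
\sum_i\E\omega_i\le2D_{l-1}+\sum_i\E\big[\eta_l(u_i)-\eta_{l-7}(u_i)\big].
\end{equation}
The last term sums over $l$ to at most $7B$.

Now consider the second sum in \eqref{eq:D}. For $j\ge0$ let $\Pi_j$ be the spectral projection of $\tau_lA_l$ onto $(4^{-j}/K,\infty)$, and put
\[
X_{ij}^+=\tau_l|Z_i\Pi_j\zeta|^2,\qquad X_{ij}^-=\tau_l|Z_i(I-\Pi_j)\zeta|^2 .
\]
For $j=\lfloor X_i\rfloor$, either $X_i\le4X_{ij}^-$ or $X_i\le4X_{ij}^+$. Use $e^X-1\le Xe^X$ in the first case and $e^X-1\le e^{-X}(e^{2X}-1)$ in the second. This gives
\[
e^{X_i}-1\le\sum_{j\ge0}\Big[4e^{j+1}X_{ij}^-+e^{-j}\big(e^{8X_{ij}^+}-1\big)\Big].
\]
We have $\sum_iH_{il}X_{ij}^-\le4^{-j}|\zeta|^2/K$, so the terms with $X^-$ contribute at most $(C/K)S_l$. For the others, write $\zeta=\xi_l'-\xi_l$ and apply \eqref{eq:gauss} given $\F_{l-1}$:
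\[
\E\sum_iH_{il}\big(e^{8X_{ij}^+}-1\big)\le\frac CK\,\E\sum_\alpha\frac{\alpha\,\mathbf 1(\tau_l\alpha>4^{-j}/K)}{1+\tau_l\alpha},
\]
where $\alpha$ runs over the eigenvalues of $A_l$. The summand is nondecreasing in $\alpha$, so by Weyl's monotonicity we may use the eigenvalues of $A_{l_1}$ instead. For fixed $\alpha$, its sum over $l$ is at most $C\alpha(1+j+\log K)$. By \eqref{eq:trace}, the terms with $X^+$ thus contribute at most $CB$ in total over $j$ and $l$.

Summing \eqref{eq:D} over $l_0<l\le l_1$ now yields
\[
\sum_lD_l\le CB+\frac CK\sum_l(S_l+D_{l-1}).
\]
Insert \eqref{eq:S} and fix $K$ large enough to absorb the terms $D_{l-1}$, which are finite. This proves the claim of Step 3.

\emph{Step 4: information.} Let $I_l$ be the mutual information between $G$ and $\F_l$. The increment $I_l-I_{l-1}$ is at most the expected relative entropy of the law of $Y_l$ given $(G,\F_{l-1})$ with respect to any $\F_{l-1}$-measurable law. Choosing $\mathcal N(\bar m_l,(K\tau_l)^{-1}I)$ gives
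\[
2(I_l-I_{l-1})\le K\tau_lS_l+\E\operatorname{tr}\vartheta(\tau_lA_l),\qquad \vartheta(t)=\log(1+t)-\frac t{1+t}.
\]
The function $\vartheta$ is increasing and at most $\min\{t^2/2,\log(1+t)\}$. Hence $\sum_l\vartheta(\tau_l\alpha)/\tau_l\le C\alpha$. Weyl's monotonicity, \eqref{eq:trace} and Step 3 give
\[
\sum_l\frac{I_l}{\tau_l}\le2\sum_l\frac{I_l-I_{l-1}}{\tau_l}\le CB .
\]

\emph{Step 5: chaining.} Let $v_l=\E[v\mid\F_l]$ and
\[
V_l=\E|v-v_l|^2=\tfrac12\E\sum_i(\varphi(u_i)-\varphi(u_i'))^2 .
\]
Lemma~\ref{lem:env}(b) at level $l-5$ and Step 3 give $\sum_{l=l_0}^{l_1}\tau_lV_l\le CB$. For a bounded $\F_l$-measurable vector $z$, the Donsker--Varadhan inequality applied to $\tau_l\langle G,z\rangle-\tau_l^2|z|^2/2$ gives
\[
\E\langle G,z\rangle\le I_l/\tau_l+\tau_l\E|z|^2/2 .
\]
Take $z=v_l-v_{l-1}$, for which $\E|z|^2\le V_{l-1}$, and sum over $l$. Since $v_{l_0}$ is constant, we get $\E\langle G,v\rangle\le CB+\sqrt{nV_{l_1}}$. Finally, $V_{l_1}\le CB/\tau_{l_1}\to0$ as $l_1\to\infty$.
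\end{proof}

For constant $\eta_i$ this is the usual Lipschitz bound for linear classes. In general the average of $\eta_i$ is taken at the same $w$ as the loss, so the set of points that pay for a steep slope may depend on $w$.

\subsection{The Two-Point Criterion}

Call $(f,h,\lambda)$ \emph{admissible} if, for each fixed label and all $a,b\in\R^k$ with $\Delta:=f(b)-f(a)>h(a)$,
\begin{equation}\label{eq:adm}
\Delta^2\le\lambda\,|a-b|^2\,\Lambda\big(h(a),\min\{h(b),\Delta\}\big).
\end{equation}
Increasing $h$ or $\lambda$ preserves admissibility. The next lemma, stated for one label, connects this condition to Theorem~\ref{thm:con}.

\begin{lemma}\label{lem:sel}
Suppose $(f,h,1)$ is admissible and $\inf h>0$. Then there are continuous functions $\varphi$ and $0<\eta\le h$ such that $\eta$ controls both $\eta$ and $\varphi/2$, and
\[
f-14\eta\le\varphi\le f+16h .
\]
\end{lemma}

\begin{proof}
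Let $J(s,t)=(s-t)\log(s/t)=(s-t)^2/\Lambda(s,t)$. Let $R(s,r)\ge s$ solve $J(s,R)=r^2$; it is continuous and increasing in both arguments. For $s\le s'\le s''$, the Cauchy--Schwarz inequality gives $\sqrt{J(s,s')}+\sqrt{J(s',s'')}\le\sqrt{J(s,s'')}$. Hence $R(s,r+r')\le R(R(s,r),r')$. Define
\[
\eta(a)=\inf_bR(h(b),|a-b|).
\]
Then $\inf h\le\eta\le h$ and $\eta(a')\le R(\eta(a),|a-a'|)$ for all $a,a'$. Thus $J(\eta(a),\eta(a'))\le|a-a'|^2$, which says that $\eta$ controls itself.

For each $a$ choose $a^*$ with $R_a:=R(h(a^*),|a-a^*|)\le2\eta(a)$, and put $\tilde f(a)=f(a^*)$. Note that $h(a^*)\le R_a$. By \eqref{eq:lm},
\begin{equation}\label{eq:star}
|a-a^*|^2\Lambda(h(a^*),T)\le T^2\qquad\text{for }T\ge R_a .
\end{equation}
Admissibility also implies, for all $a,b$,
\begin{equation}\label{eq:weak}
|f(a)-f(b)|\le\max\{h(a),h(b)\}+|a-b|\sqrt{\Lambda(h(a),h(b))}.
\end{equation}
If $\Delta=f(a)-f(a^*)>h(a^*)$, then \eqref{eq:adm} gives $J(h(a^*),\Delta)\le|a-a^*|^2$, so $\Delta\le R_a$. Thus $f\le\tilde f+2\eta$ in all cases. Combining \eqref{eq:weak} with \eqref{eq:star} for $T=2h(a)$ gives $\tilde f\le f+4h$.

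Put $\rho(a,b)=|a-b|\sqrt{\Lambda(\eta(a),\eta(b))}$. Apply \eqref{eq:weak} to $a^*,b^*$, and then the triangle inequality and \eqref{eq:star} with $T=2\max\{\eta(a),\eta(b)\}$. This gives
\begin{equation}\label{eq:add}
|\tilde f(a)-\tilde f(b)|\le6\max\{\eta(a),\eta(b)\}+\sqrt2\,\rho(a,b).
\end{equation}
Let $\bar\rho(a,b)$ be the infimum of the $\rho$-lengths of finite chains from $a$ to $b$. We claim that
\begin{equation}\label{eq:path}
|\tilde f(a)-\tilde f(b)|\le12\eta(a)+12\eta(b)+2\bar\rho(a,b).
\end{equation}
Split a chain at a point $z$ where $\eta$ is smallest, and consider the part from $a$ to $z$. Put $z_0=a$. Until $z$ is reached, let $z_{j+1}$ be the first later point with $\eta<\eta(z_j)/2$, or $z$ if there is none. Every link between $z_j$ and $z_{j+1}$ starts where $\eta\ge\eta(z_j)/2$ and ends where $\eta\ge\eta(z_{j+1})$. So $\rho(z_j,z_{j+1})$ is at most $\sqrt2$ times the length of this stretch. Moreover $\eta(z_{j+1})\le\eta(z_j)\le2^{-j}\eta(a)$. Summing \eqref{eq:add} over the stretches, and doing the same from $b$, proves \eqref{eq:path}.

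Finally, as in McShane's extension formula, set
\[
\varphi(a)=\inf_b\big[\tilde f(b)+12\eta(b)+2\bar\rho(a,b)\big].
\]
Then $|\varphi-\tilde f|\le12\eta$ by \eqref{eq:path}, and $|\varphi(a)-\varphi(b)|\le2\rho(a,b)$. The control inequalities imply that $\eta$ and $\varphi$ are continuous.
\end{proof}

\begin{theorem}\label{thm:crit}
Let $f$ be any loss and $h\ge0$ any penalty on scores in $\R^k$, both Borel and locally bounded, and let $\lambda>0$.
\begin{enumerate}
\item[(a)] If $(f,h,\lambda)$ is admissible, then $(f,Ch,Ck\lambda)$ is valid.
\item[(b)] If $(f,h,\lambda)$ is valid, or merely satisfies \eqref{eq:valid} for all block profiles \eqref{eq:block}, then $(f,Ch,C\lambda)$ is admissible.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Rescaling the scores, we may take $\lambda=1$. We may assume $\inf h>0$, by adding $\epsilon$ to $h$ and letting $\epsilon\to0$ at the end. Apply Lemma~\ref{lem:sel} for each label. We claim that for $\psi\in\{\eta,\varphi/2\}$ and $s>0$,
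\begin{equation}\label{eq:sym}
(P-P_n)\psi\preceq C_1s\,(P+P_n)\eta+2C_1\frac{k\|W\|^2}{sn},
\end{equation}
where $C_1$ is universal. By symmetrization with a ghost sample and random signs $\varepsilon_i$, the expected supremum of the difference of the two sides is at most
\[
\frac2n\,\E\sup_W\Big[\sum_i\varepsilon_i\psi(Wx_i,y_i)-C_1s\sum_i\eta(Wx_i,y_i)-C_1k\|W\|^2/s\Big].
\]
Jensen's inequality lets us replace $\varepsilon_i$ by $\sqrt{\pi/2}\,G_i$. Condition on the sample and restrict $W$ to its span. Then apply Theorem~\ref{thm:con} with
\[
w=\sqrt{k/s}\,W,\qquad Z_iw=wx_i/\sqrt k,\qquad \varphi_i(a)=\psi(\sqrt s\,a,y_i),\qquad \eta_i(a)=s\,\eta(\sqrt s\,a,y_i).
\]
The map $Z_i$ has Hilbert--Schmidt norm $\|x_i\|\le1$, so \eqref{eq:sym} follows.

Taking $\psi=\eta$ and $s=1/(2C_1)$ gives $P\eta\preceq3P_n\eta+Ck\|W\|^2/n$. Lemma~\ref{lem:sel} gives
\[
Pf-P_nf\le(P-P_n)\varphi+14P\eta+16P_nh .
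\]
Combine these with \eqref{eq:sym} for $\psi=\varphi/2$ and $s=1$, and use $\eta\le h$.

(b) A valid triple satisfies \eqref{eq:valid} for block profiles, by passing to the limit in tables. We need the following reverse Chernoff bounds. If $N$ is Poisson with mean $\theta\ge1$ and $0<\epsilon\le1$, then
\begin{equation}\label{eq:poi}
\min\big\{\Prob(N\le(1-\epsilon)\theta),\ \Prob(N\ge(1+\epsilon)\theta)\big\}\ge c_0e^{-C_0\epsilon^2\theta}.
\end{equation}
Indeed, Stirling's formula gives $\Prob(N=j)\ge c\,\theta^{-1/2}e^{-(j-\theta)^2/\theta}$ for $0\le j\le3\theta$. Sum this over the part of the tail within $\sqrt\theta$ of its threshold. If $(1-\epsilon)\theta<\sqrt\theta$, then $\epsilon\ge1/2$ or $\theta<4$, and $\Prob(N=0)=e^{-\theta}$ suffices for the lower tail.

By continuity we may assume $h>0$. Let $A\ge4$ be a large constant, and suppose $\Delta=f(b)-f(a)>Ah(a)$. Let $s\le H$ be the two numbers $h(a)$ and $\min\{h(b),\Delta\}$ in increasing order. Put
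\[
T=\min\{\Delta,AH\}\ge As,\qquad \epsilon=T/\Delta .
\]

Suppose first that $h(a)\le h(b)$. Use the block that switches from $a$ to $b$ when $N\le(1-\epsilon)\theta$. Then $p\le(1-\epsilon)q$, and \eqref{eq:valid} gives
\[
qT\le h(a)+(1-\epsilon)qh(b)+\lambda q|a-b|^2/\theta .
\]
Here $(1-\epsilon)h(b)\le T/2$, because either $\epsilon=1$ or $T=Ah(b)$.

Suppose instead that $h(b)<h(a)$, so that $T=Ah(a)$. Use the block that switches from $b$ to $a$ when $N\ge(1+\epsilon)\theta$. Now $p\ge(1+\epsilon)q$, and \eqref{eq:valid} gives
\[
q(T-2h(a))\le(p-q)\Delta-ph(a)\le h(b)+\lambda q|a-b|^2/\theta .
\]

In both cases
\[
T/2\le s/q+\lambda|a-b|^2/\theta .
\]
Choose $\theta=\log(T/s)/(2C_0\epsilon^2)$. For $A$ large we have $\theta\ge1$, and \eqref{eq:poi} gives $q\ge c_0\sqrt{s/T}\ge4s/T$. Thus $T\theta\le4\lambda|a-b|^2$, that is,
\[
\Delta^2\le8C_0\lambda|a-b|^2\frac{T}{\log(T/s)}\le16C_0\lambda|a-b|^2\Lambda(s,T)\le16C_0A\lambda|a-b|^2\Lambda(s,H).
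\]
So $(f,Ah,16C_0A\lambda)$ is admissible.
\end{proof}

For scalar scores, Theorem~\ref{thm:crit} reduces a statement about all distributions in all dimensions to an inequality in two real variables.

\subsection{Extremality of Tables}

Because Theorem~\ref{thm:crit} holds for all losses with the same constant, it can be dualized into a statement about the distributions themselves.

\begin{theorem}\label{thm:table}
There is a universal $c\in(0,1]$ with the following property. Let $(\mu,\nu,\kappa)$ be the profile of any rule with $k$ outputs, for any distribution on the unit ball and any sample size. Then there is a sequence of tables, with growing sample sizes, whose profiles satisfy
\[
\mu_j\to\mu\quad\text{and}\quad\nu_j\to\mu+c(\nu-\mu)\quad\text{weakly},\qquad \limsup_j\kappa_j\le k\kappa .
\]
\end{theorem}

\begin{proof}
Let $\mathcal T$ consist of the finite mixtures of block profiles, together with all triples obtained from them by increasing the cost. This set is convex. Weak convergence of probability measures is metrizable, so by a diagonal argument it suffices to show that $(\mu,\mu+c(\nu-\mu),k\kappa)$ lies in the closure of $\mathcal T$.

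Suppose it does not. The Hahn--Banach theorem gives bounded continuous $f,h$ and a number $\lambda$ such that \eqref{eq:valid} holds throughout $\mathcal T$, while
\begin{equation}\label{eq:sep}
c\int f\,d(\nu-\mu)>\int h\,d\mu+\lambda k\kappa .
\end{equation}
The constant term of the separating functional has been absorbed into $h$. Blocks with $S=\emptyset$ show that $h\ge0$. Since costs can be increased, $\lambda\ge0$, and a small increase makes $\lambda$ positive without affecting \eqref{eq:sep}. Parts (b) and (a) of Theorem~\ref{thm:crit} now show that $(f,Ch,Ck\lambda)$ is valid, where we may take $C\ge1$. For $c=1/C$ this contradicts \eqref{eq:sep}.
\end{proof}

For $k=1$ the theorem determines the set of profiles up to a constant dilation of $\nu-\mu$. Every mixture of the explicit profiles \eqref{eq:block} is a limit of profiles. Conversely, every profile is a limit of such mixtures, of no larger cost, once its discrepancy is multiplied by $c$.

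The same reasoning gives the best bound for a prescribed loss and training distribution. Define
\[
\Gamma(f,\mu,\kappa)=\inf\Big\{\int h\,d\mu+\lambda\kappa\ :\ (f,h,\lambda)\text{ is admissible}\Big\}.
\]

\begin{corollary}
Let $f$ be bounded. Every profile satisfies $\int f\,d(\nu-\mu)\le C\,\Gamma(f,\mu,k\kappa)$. Conversely, for every finitely supported probability measure $\mu$ and every $\kappa>0$, there are tables with $\mu_j\to\mu$ in total variation, $\limsup_j\kappa_j\le\kappa$, and
\[
\liminf_j\int f\,d(\nu_j-\mu_j)\ge c\,\Gamma(f,\mu,\kappa).
\]
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:crit}(a). For the second, associate to $(\mu',\nu',\kappa')\in\mathcal T$ the masses that $\mu'$ gives to the atoms of $\mu$, the cost $\kappa'$, and any number $t\le\int f\,d(\nu'-\mu')$. These vectors form a finite-dimensional convex set.

Suppose the vector given by $\mu$, $\kappa$ and $t_0=c\,\Gamma(f,\mu,\kappa)$ is outside its closure. Separation gives $\alpha,\lambda\ge0$ and a function $h$, constant off the atoms, such that $\alpha t\le\int h\,d\mu'+\lambda\kappa'$ on the set and $\alpha t_0>\int h\,d\mu+\lambda\kappa$. As before, $h\ge0$ and we may take $\lambda>0$. Hence $\alpha>0$, and we normalize it to one. Theorem~\ref{thm:crit}(b) now gives $\Gamma(f,\mu,\kappa)<Ct_0$, which is false for $c=1/C$.
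\end{proof}

With several outputs, one coordinate can store many bits. The next example uses this encoding idea, which appears in work of Magen and Shamir \cite{ms}.

\begin{proposition}\label{prop:k}
For every $k$ there are a $2$-Lipschitz $f:\R^k\to[0,1]$ and a profile with $\kappa\le2/k$ and $\int f\,d(\nu-\mu)\ge1/3$. Consequently, the factor $k$ cannot be replaced by $o(k)$ in Theorem~\ref{thm:crit}(a) or in Theorem~\ref{thm:table}.
\end{proposition}

\begin{proof}
By a volume argument, the unit ball of $\R^k$ contains points $v_s$, indexed by $s\in\{0,1\}^k$, at mutual distance at least $1/2$. Choose $a_1,\dots,a_k$ at mutual distance at least $3$. Then $f(a_j+v_s)=s_j$ extends to a $2$-Lipschitz function with values in $[0,1]$.

Let $x$ be uniform on the points $x_{jg}=\delta e_j+\sqrt{1-\delta^2}\,e_g'$, for $j\le k$ and $g\le\lceil n/k\rceil$. Here the $e_j,e_g'$ are orthonormal and $\delta=n^{-1/4}$. Let $s_j(g)$ indicate that $x_{jg}$ is absent from the sample. Set $We_j=a_j/\delta$ and $We_g'=v_{s(g)}/\sqrt{1-\delta^2}$. Then $P_nf=0$, $\E Pf\to1/e$, and $\kappa\le1/k+o(1)$. This proves the first claim.

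The triple $(f,\epsilon,4/\epsilon)$ is admissible for every $\epsilon>0$. A small constant $\epsilon$ proves the claim about Theorem~\ref{thm:crit}(a). In a table, the scores of each block lie on a line. Regarding the block index as the label and the displacement from $a_r$ along that line as the score turns the table into a scalar rule of no larger cost. Theorem~\ref{thm:crit}(a) with one output then bounds its gap for $f$ by $C\sqrt{\kappa_j}$. So tables need cost bounded away from zero to reproduce a fixed fraction of the gap $1/3$.
\end{proof}

\section{SPECIAL CASE OF ADVERSARIAL ERROR}\label{sec:adv}

Let a rule output a unit vector $\beta$ for binary classification, with training margins $m_i=y_i\langle\beta,x_i\rangle$. Then $k=1$ and $\kappa=1/n$. Counting ties as errors, the test and training errors under norm-bounded attacks of radius $e$ are
\[
\mathcal L(\beta,e)=\Prob(y\langle\beta,x\rangle\le e),\qquad \hat{\mathcal L}(\beta,e)=\#\{i:m_i\le e\}/n .
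\]
Let $g(e)=\E[\mathcal L(\beta,e)-\hat{\mathcal L}(\beta,e)]$, defined for all real $e$.

\begin{proposition}\label{prop:adv}
For every such rule, every $e$ and every $\gamma>0$,
\begin{equation}\label{eq:inv}
|g(e)|\le C\Big(\E\,\frac1n\sum_{i=1}^n\min\Big\{1,\frac{\gamma^2}{(m_i-e)^2}\Big\}+\frac1{\gamma^2n}\Big).
\end{equation}
If the expected training margin distribution has a density bounded by $M$, then
\begin{equation}\label{eq:l2}
\int g(e)^2\,de\le\frac{CM}n,\qquad \sup_e|g(e)|\le C\Big(\frac{M^2}n\Big)^{1/3}.
\end{equation}
\end{proposition}

\begin{proof}
When $\Delta>h(a)$, the logarithmic mean in \eqref{eq:adm} is at least $\min\{h(a),h(b)\}$. For \eqref{eq:inv}, take $f(m)=\pm\mathbf 1(m\le e)$, $h(m)=\min\{1,\gamma^2/(m-e)^2\}$ and $\lambda=\gamma^{-2}$. If $\Delta>h(a)$, then $\Delta=1$, the point $e$ lies between $a$ and $b$, and $|a-b|>\gamma$. Both $h(a)$ and $h(b)$ are then at least $\gamma^2/|a-b|^2$. So the triple is admissible, and Theorem~\ref{thm:crit}(a) applies.

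For \eqref{eq:l2}, note that $g$ is bounded and vanishes outside $[-1,1]$. Take $f(m)=\int_m^\infty g$, so that $\int f\,d(\nu-\mu)=\int g^2$. Let $g^*$ be the uncentered Hardy--Littlewood maximal function of $g$. Then
\[
|f(a)-f(b)|\le|a-b|\min\{g^*(a),g^*(b)\},
\]
so $(f,s(g^*)^2,1/s)$ is admissible for every $s>0$. Theorem~\ref{thm:crit}(a) and the maximal inequality $\int(g^*)^2\le C\int g^2$ give
\[
\int g^2\le CsM\int g^2+\frac C{sn}.
\]
Taking $s=1/(2CM)$ proves the first bound. Since $g(e+t)\ge g(e)-Mt$ for $t\ge0$, we have $\int g^2\ge\sup_e|g(e)|^3/(3M)$. This proves the second.
\end{proof}

The first bound in \eqref{eq:l2} says that all attack radii share one budget for overfitting. For comparison with the second, suppose that the training error and the margin density near zero are both of constant order. The bound of \cite{ls}, though tight among bounds that use one margin level, then gives a gap of order $\inf_\gamma(\gamma+1/(\gamma\sqrt n))\asymp n^{-1/4}$. Under the density assumption, \eqref{eq:l2} gives $n^{-1/3}$ in expectation.

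The criterion also shows how much distant points can help. For $f(m)=\mathbf 1(m\le0)$, condition \eqref{eq:adm} with $b=0$ forces $h(m)\ge e^{-\lambda m^2}$ for all $m>0$. Conversely, the penalty $\min\{1,2e^{-\lambda m_+^2}\}$ is admissible with parameter $2\lambda$, since $\Lambda(e^{-X},1)\ge1/(2X)$ for $X\ge\log2$. So the Gaussian decay in PAC-Bayes margin bounds \cite{lst} is the fastest possible for bounds of this form, up to constants. The benefit of a large margin saturates, as Olfat and Aswani suggested when they proposed a hinged average margin \cite{oa}.

\section{CONCLUSION}

For scalar linear predictors on bounded data, the possible discrepancies between expected training and test distributions are those of lookup tables, up to a universal factor. Equivalently, the valid bounds are, up to constants, those that pass the two-point test \eqref{eq:adm}. The upper bounds hold at every sample size, while the matching examples are limits with $\|W\|^2/n$ bounded. They concern the worst case over rules, so a particular algorithm, such as the average margin SVM, may do better.

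We did not optimize constants, and the best $c$ in Theorem~\ref{thm:table} is open. Another question is whether nested tables can reproduce the full discrepancy using a constant factor more norm. It would also be useful to know whether the same criterion governs voting classifiers, with relative entropy in place of the squared norm. Our proof uses Hilbert geometry in its Gaussian observations and their spectral decomposition.

\end{document}
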